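# A Short Analysis of Linear Submodular Maximization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Crawford gave two algorithms that maximize a monotone submodular function $f=\sum_{i=1}^d w_iF_i$ from noisy marginal gains, when the $F_i$ are known and the weights are not. We give a short, self-contained proof of their approximation and sample complexity theorems, for the same algorithms and with the same constants. The existing analysis rests on a gap lemma proved by cases, a result on asymptotically optimal designs, and an implicit inequality for the stopping time. We replace these by a two-line cancellation, one application of Cauchy–Schwarz, and a loop invariant. We also correct two small points in the original statements, and show by example that both corrections are needed.

## 1 Introduction

Diminishing returns are common in coverage, summarization and recommendation problems, and submodularity is their usual model. Write $\Delta f(S,a)=f(S\cup\{a\})-f(S)$ for the marginal gain of an element $a$. The function $f$ is *monotone* if these gains are nonnegative, and *submodular* if they do not increase as $S$ grows. With exact values of $f$, the greedy algorithm is a $(1-1/e)$-approximation under a cardinality constraint (Nemhauser et al., 1978).

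When values come from user feedback, only noisy observations are available, and the number of observations becomes the main cost. Chen and Crawford (2024) study this cost for the following problem.

**Definition 1 (Linear submodular maximization).** We are given a ground set $U=[n]$, a budget $\kappa$, and value oracles for monotone submodular functions $F_1,\dots,F_d:2^U\to\mathbb R_{\ge0}$. The objective is $f=\sum_i w_iF_i$ for an unknown $w\in\mathbb R_{\geq 0}^d$, and is observed only through noisy marginal gains. The goal is to approximate a set $OPT$ that maximizes $f$ subject to $|OPT|\le\kappa$.

Their main result is that the algorithm Linear Greedy (LG) nearly attains the ratio $1-1/e$, with an instance-dependent sample bound that gives credit for all earlier samples. They prove a companion result for Linear Threshold Greedy (LinTG). We refer throughout to their arXiv version of July 2024.

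This paper makes three contributions. (i) We give a short proof of the theorem for LG (Theorem 2). It also improves a constant and bounds the cost of the whole run. (ii) We derive the theorem for LinTG (Theorem 3) from the same lemmas. (iii) We show that a quantity $\rho$ in the first theorem must be read as a square, and that one corner case of the second requires an extra pass.

### 1.1 Related Work

Yue and Guestrin (2011) introduced linear submodular bandits, with regret as the objective. Singla et al. (2016) proved PAC guarantees for a noisy greedy algorithm without linear structure. Chen, Xing and Crawford (2023) did the same for the threshold algorithm of Badanidiyuru and Vondrák (2014). Our approximation arguments are the standard ones from this line of work.

The closest analysis is that of LinGapE by Xu, Honda and Sugiyama (2018). That algorithm descends from UGapE (Gabillon et al., 2012) and LUCB (Kalyanakrishnan et al., 2012). Chen and Crawford import its gap lemma and its design result without proof. Kazerouni and Wein (2019) reuse the same lemmas for generalized linear models, and Réda et al. (2021) extend the argument to top-$m$ identification.

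We keep the overall plan of Xu et al., which is to bound each arm's count on a single confidence event, and we replace its three technical steps. Our Cauchy–Schwarz step is the idea behind the easy direction of Elfving's (1952) theorem. The confidence event and the comparison of determinant with trace are due to Abbasi-Yadkori et al. (2011).

## 2 Preliminaries

Fix $\epsilon,\lambda,R>0$ and $\delta\in(0,1)$, and put $\epsilon'=\epsilon/\kappa$. Let $F=(F_1,\dots,F_d)^T$ and $x(S,a)=F(S\cup\{a\})-F(S)$, so that $\Delta f(S,a)=x(S,a)^Tw$. We assume $\|w\|_2\le W$ and $\|F(\{a\})\|_2\le L$ for all $a$. (Chen and Crawford write $S$ for our $W$.) Since $0\le x(S,a)\le F(\{a\})$ coordinatewise, we have $\|x(S,a)\|_2\le L$. We write $\|y\|_A^2=y^TAy$.

### 2.1 The linear bandit setting

Both algorithms keep a growing pool of *arms* $x_k$, each of the form $x(S,a)$. A sample of arm $k$ returns $x_k^Tw+\xi$, where $\xi$ is independent of the past and $\mathbb E e^{s\xi}\le e^{s^2R^2/2}$ for all real $s$.

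Let $T_k$ be the number of samples of arm $k$ so far, and let $r_k$ be their sum. Define
$$A=\lambda I+\sum_kT_kx_kx_k^T,\qquad \hat w=A^{-1}\sum_k r_kx_k .$$
These symbols always denote current values.

Both algorithms use the sampling rule of Xu et al. Given a direction $y\neq0$, fix a vector $z$ that minimizes $\|z\|_1$ subject to $y=\sum_kz_kx_k$, and put
$$p_k(y)=|z_k|/\|z\|_1,\qquad \rho(y)=\|z\|_1^2 .$$
To *track* $y$ is to sample an arm that minimizes $T_k/p_k(y)$ among those with $p_k(y)>0$. For $y=0$ we set $\rho(y)=0$ and let $p(y)$ be arbitrary.

### 2.2 Concentration of the Estimated Weight Vector

Let $\eta=\delta$ for LG and $\eta=\delta/2$ for LinTG. Define
$$C=R\sqrt{2\log(1/\eta)+\log\det(A/\lambda)}+\sqrt\lambda\,W,\qquad \beta(y)=C\|y\|_{A^{-1}} .$$

**Proposition 1** (Abbasi-Yadkori et al., 2011, Theorem 2). *With probability at least $1-\eta$, we have $|y^T(\hat w-w)|\le\beta(y)$ at all times and for all $y\in\mathbb R^d$.*

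Call this event $\mathcal E$. For completeness, Appendix C.1 recalls the proof.

## 3 The Standard Greedy Algorithm

**Algorithm overview.** LG starts from $S_1=\emptyset$ and runs $\kappa$ rounds. Round $l$ adds the $n$ arms $x_{l,a}=x(S_l,a)$ to the pool and samples each of them once. The pool is then indexed by $k\in[l]\times[n]$. The round repeats the following steps.

1. Choose a *leader* $i$ that maximizes $x_{l,i}^T\hat w$.
2. Choose a *challenger* $j$ that maximizes $(x_{l,j}-x_{l,i})^T\hat w+\beta(x_{l,j}-x_{l,i})$. Let $B$ be this maximum.
3. If $B\le\epsilon'$, set $S_{l+1}=S_l\cup\{i\}$ and end the round. Otherwise track $x_{l,i}-x_{l,j}$.

The output is $S=S_{\kappa+1}$.

**Technical challenges.** A proof of the sample bound has three tasks.

*Comparing the confidence width with the true gaps.* Lemma 4 of Xu et al. does this by cases, according to whether the leader, the challenger or neither is optimal. We observe that $B$ bounds the leader's gap. Adding the upper confidence bound on the leader's advantage over the challenger cancels the estimate and leaves exactly twice the width.

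*Converting a large width into a small count.* The earlier proofs compare $A$ with a limiting design matrix, and then relate that design problem to the linear program. We use only the identity $y=\sum_k z_kx_k$. The optimality of $z$ plays no role.

*Controlling $C$, which grows with the counts.* The earlier proofs examine the last sample of each arm and solve an inequality with the stopping time on both sides. We check that the claimed bound is preserved by each new sample. This also proves termination.

**Theoretical guarantees.** Let $N_k^{(l)}$ be the number of samples of arm $k$ before round $l$, and let $N^{(l)}=\sum_kN^{(l)}_k$. Define the gaps $\Delta_{l,i}=\max_a\Delta f(S_l,a)-\Delta f(S_l,i)$. With $p$ and $\rho$ computed over the pool of round $l$, put
$$H_k^{(l)}=\max_{i,j\in[n]}\frac{p_k(x_{l,i}-x_{l,j})\,\rho(x_{l,i}-x_{l,j})}{\max\left\{\epsilon',\frac{(\Delta_{l,i}\vee\Delta_{l,j})+\epsilon'}{3}\right\}^2},\qquad H^{(l)}=\sum_kH_k^{(l)}. \tag{1}$$

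**Theorem 2** (Chen and Crawford). *With probability at least $1-\delta$, every round of LG ends and the following hold.*

1. *The output satisfies $f(S)\ge(1-e^{-1})f(OPT)-\epsilon$.*
2. *If $\lambda\le\frac{2R^2}{W^2}\log\frac1\delta$, then each round $l$ takes at most*
$$\sum_{k\in[l]\times[n]}\max\Big\{4H_k^{(l)}R^2\big(2\log\tfrac1\delta+d\log M^{(l)}\big)+1-N_k^{(l)},\,0\Big\}$$
*samples, where*
$$M^{(l)}=\frac{16H^{(l)}R^2L^2}{\lambda}\log\frac1\delta+\frac{32(H^{(l)})^2R^4L^4}{\lambda^2}+\frac{2(N^{(l)}+nl)L^2}{\lambda d}+2 .$$

The proof is in Appendix A.

The original statement describes $\rho$ as the optimal value $\|z\|_1$ of the linear program. Its proof, however, needs $\rho$ to bound a squared norm for which its design lemma gives $\|z\|_1^2$. Xu et al. use the same wording, but compute $\rho=4$ for a difference of two coordinate vectors. We therefore use the square. Appendix C.2 shows that the unsquared statement is false, and that it becomes true if the bound on $\lambda$ is divided by six.

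## 4 The Threshold Greedy Algorithm

LinTG has an additional parameter $\alpha\in(0,1)$. We describe it with tolerance $\epsilon'$, as the original theorem requires; the original pseudocode calls this tolerance $\epsilon$.

The pool starts with the $n$ arms $x(\emptyset,a)$. Each is sampled $\lceil 2R^2\log(6n/\delta)/\epsilon'^2\rceil$ times, and $g$ denotes the largest sample mean. Starting from $S=\emptyset$, the algorithm makes passes over $U$ at thresholds $h=g,(1-\alpha)g,(1-\alpha)^2g,\dots$, for as long as $h>\alpha g/\kappa$. It stops early if $|S|=\kappa$.

To *evaluate* an element $a$ during a pass, it adds $y=x(S,a)$ to the pool, samples it once, and repeats the following steps.

1. If $y^T\hat w-\beta(y)\ge h-\epsilon'$, add $a$ to $S$ and end the evaluation.
2. Otherwise, if $y^T\hat w+\beta(y)\le h+\epsilon'$, reject $a$ and end the evaluation.
3. Otherwise track $y$.

Consider the evaluation in which $y$ is the $m$-th arm of the pool. Let $N_k^{(m)}$ be the counts before it, and put
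$$H_k^{(m)}=\frac{p_k(y)\rho(y)}{\max\left\{\epsilon',\frac{\epsilon'+|h-y^Tw|}{2}\right\}^2}.$$
Let $N^{(m)}$ and $H^{(m)}$ be the corresponding sums over $k\in[m]$.

**Theorem 3** (Chen and Crawford). *LinTG makes at most $n\lceil\log(\kappa/\alpha)/\alpha\rceil$ evaluations. With probability at least $1-\delta$, every evaluation ends and the following hold.*

1. *If $\kappa\ge2$ or $\alpha<1/2$, the output satisfies $f(S)\ge(1-e^{-1}-\alpha)f(OPT)-2\epsilon$.*
2. *If $\lambda\le\frac{2R^2}{W^2}\log\frac2\delta$, then the evaluation of arm $m$ takes at most*
$$\sum_{k\in[m]}\max\Big\{4H_k^{(m)}R^2\big(2\log\tfrac2\delta+d\log M^{(m)}\big)+1-N_k^{(m)},\,0\Big\}$$
*samples, where*
$$M^{(m)}=\frac{16H^{(m)}R^2L^2}{\lambda}\log\frac2\delta+\frac{32(H^{(m)})^2R^4L^4}{\lambda^2}+\frac{2(N^{(m)}+m)L^2}{\lambda d}+2 .$$

The proof is in Appendix B. Here $y$ belongs to the pool, so $\|z\|_1\le1$ and item 2 implies the version with unsquared $\rho$.

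The original statement omits the rounding and the proviso in item 1. Appendix C.2 shows that item 1 can fail for the printed loop when $\kappa=1$ and $\alpha=1/2$. The original proof assumes a final pass at a threshold of at most $\alpha g/\kappa$. If that pass is added, our proof gives item 1 for all $\kappa$ and $\alpha$.

# Appendix

## A Appendix for Section 3

We prove three deterministic lemmas and then Theorem 2. The first lemma is the classical greedy argument. Write $G(S)=\max_a\Delta f(S,a)$. Monotonicity and submodularity give
$$f(OPT)-f(S)\le\sum_{o\in OPT}\Delta f(S,o)\le\kappa\,G(S).\tag{2}$$

**Lemma 1.** *Let $V\le f(OPT)$. Suppose a set is built from $\emptyset$ by $\kappa$ insertions, each gaining at least $(V-f(S))/\kappa$, where $S$ is the current set. Then its final value is at least $V-f(OPT)/e$.*

*Proof.* An insertion that turns $S$ into $S'$ satisfies $V-f(S')\le(1-1/\kappa)(V-f(S))$. Now use $V-f(\emptyset)\le f(OPT)$ and $(1-1/\kappa)^\kappa\le1/e$. ∎

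### A.1 The sample allocation

**Lemma 2.** *If tracking $y\ne0$ selects arm $k$, then $T_k\,\beta(y)^2\le p_k(y)\rho(y)\,C^2$ just before the sample.*

*Proof.* Put $v=A^{-1}y$ and $q=\|y\|_{A^{-1}}^2=y^Tv=v^TAv>0$. By Cauchy–Schwarz,
$$q^2=\Big(\sum_jz_j\,x_j^Tv\Big)^2\le\rho\sum_jp_j\,(x_j^Tv)^2.\tag{3}$$
The choice of $k$ gives $(T_k/p_k)\,p_j\le T_j$ for every $j$. Hence
$$\frac{T_k}{p_k}\,q^2\le\rho\sum_jT_j(x_j^Tv)^2\le\rho\,v^TAv=\rho\,q .$$
Thus $T_kq\le p_k\rho$. Multiplying by $C^2$ gives the claim. ∎

**Lemma 3.** *Consider a stretch of a run, not assumed finite, whose pool consists of $K$ arms with initial counts $N_k\geq 0$. Suppose there are numbers $H_k\ge0$ such that arm $k$ is sampled only when $T_k\le H_kC^2$. Put $N=\sum_kN_k$, $H=\sum_kH_k$, and*
$$\ell=\max\Big\{\log\frac1\eta,\frac{\lambda W^2}{2R^2}\Big\},\qquad b=\frac{4HR^2L^2}{\lambda},$$
$$M=4b\ell+2b^2+\frac{2(N+K)L^2}{\lambda d}+2,\qquad\Gamma=4R^2(2\ell+d\log M).$$
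*Then the stretch contains at most $\sum_k\max\{H_k\Gamma+1-N_k,\,0\}$ samples.*

*Proof.* It suffices to maintain the invariant
$$T_k\le\max\{N_k,\;H_k\Gamma+1\}\quad\text{for all }k,$$
which holds initially. Whenever it holds, $\sum_kT_k\le N+K+H\Gamma$, and so
$$\frac{\operatorname{tr}A}{\lambda d}\le1+\frac{(N+K)L^2}{\lambda d}+2b\ell+b\log M=\frac M2-b^2+b\log M\le M .$$
The last step uses $b\log M\le b\sqrt M\le b^2+M/4$. Applying AM–GM to the eigenvalues gives $\det(A/\lambda)\le M^d$. Each of the two summands of $C$ is then at most $\sqrt\Gamma/2$, so $C^2\le\Gamma$. The next arm to be sampled therefore has $T_k\le H_k\Gamma$, and the invariant survives that sample. ∎

### A.2 Proof of Theorem 2

Assume $\mathcal E$, which has probability at least $1-\delta$. Consider an iteration of round $l$ with leader $i$ and challenger $j$, and put $y=x_{l,i}-x_{l,j}$. Then $B=\beta(y)-y^T\hat w$, and $y^T\hat w\ge0$ because $i$ is the leader. By $\mathcal E$ and the definition of $B$ as a maximum,
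$$\begin{aligned}\Delta_{l,i}&=\max_a\,(x_{l,a}-x_{l,i})^Tw\le B\le\beta(y),\\ \Delta_{l,j}&=\Delta_{l,i}+y^Tw\le\big(\beta(y)-y^T\hat w\big)+\big(y^T\hat w+\beta(y)\big)=2\beta(y).\end{aligned}\tag{4}$$

*Samples.* If the iteration takes a sample, then $\epsilon'<B\le\beta(y)$. In particular $y\neq 0$, and (4) gives
$$\beta(y)\ge\max\Big\{\epsilon',\frac{(\Delta_{l,i}\vee\Delta_{l,j})+\epsilon'}3\Big\}.$$
By Lemma 2, the sampled arm satisfies $T_k\le H_k^{(l)}C^2$. This also holds for the $n$ opening samples of the round, where $T_k=0$.

Lemma 3 therefore applies to round $l$ with $K=nl$, so the round ends for every $\lambda>0$. Under the assumption of item 2 we have $\ell=\log(1/\delta)$ and $M=M^{(l)}$, and the lemma gives exactly the stated bound.

*Approximation.* When the round ends, (4) gives $\Delta_{l,i}\le B\le\epsilon'$. By (2), the inserted element gains at least
$$G(S_l)-\epsilon'\ge\frac{f(OPT)-\epsilon-f(S_l)}{\kappa}.$$
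Lemma 1 with $V=f(OPT)-\epsilon$ proves item 1. ∎

### A.3 Further consequences

*A better constant.* By (4), the denominator in (1) may be increased to $\max\{\epsilon',(\Delta_{l,i}\vee\Delta_{l,j})/2\}^2$. For large gaps this saves a factor approaching $9/4$.

*The whole run.* Apply Lemma 3 once to the entire run, with $N=0$, $K=\kappa n$, and $H_k$ the maximum of $H_k^{(l)}$ over the rounds in which arm $k$ is in the pool. On $\mathcal E$, LG takes at most $\kappa n+H\Gamma$ samples in total.

*Other allocations.* Chen and Crawford remark that any allocation $p$ may be used. Let $\Lambda=\sum_jp_jx_jx_j^T$, and suppose $y$ lies in its range. Cauchy–Schwarz gives (3) with $\rho=y^T\Lambda^{+}y$, where $\Lambda^+$ is the pseudoinverse. Both theorems then hold with this $\rho$, by the same proofs.

## B Appendix for Section 4

We prove Theorem 3. A pass at threshold $(1-\alpha)^rg$ requires $g>0$ and $e^{-\alpha r}>\alpha/\kappa$, which gives the number of evaluations.

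By the sub-Gaussian tail bound and a union bound over $U$, we have $|g-G(\emptyset)|\le\epsilon'$ with probability at least $1-\delta/3$. Assume this event and $\mathcal E$. Together they have probability at least $1-\delta$.

### B.1 Sample complexity

If both tests fail, then $\beta(y)>\epsilon'+|h-y^T\hat w|$. Hence $\beta(y)>\epsilon'$ and, by $\mathcal E$, $2\beta(y)>\epsilon'+|h-y^Tw|$. By Lemma 2, the sampled arm satisfies $T_k\le H_k^{(m)}C^2$. The opening sample has $T_m=0$ and satisfies this too. Lemma 3 with $K=m$ gives termination and item 2.

### B.2 Approximation ratio

If $g\le0$, then (2) gives $f(OPT)-f(\emptyset)\le\epsilon$, and we are done. The claim is also trivial if $\alpha\ge1-1/e$. In the remaining case, the proviso of item 1 gives $1-\alpha>\alpha/\kappa$, so the schedule has at least two thresholds. This is the only use of the proviso.

On $\mathcal E$, an element accepted at threshold $h$ has gain at least $h-\epsilon'$, and a rejected one has gain at most $h+\epsilon'$. By submodularity, $G(S)\le h+\epsilon'$ after a complete pass at threshold $h$.

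It follows that $G(S)\le h/(1-\alpha)+\epsilon'$ throughout the pass at $h$. For the first pass this holds because $G(\emptyset)\le g+\epsilon'$. By (2), every insertion therefore gains at least
$$h-\epsilon'\ge(1-\alpha)G(S)-2\epsilon'\ge\frac{V-f(S)}\kappa,\qquad V=(1-\alpha)f(OPT)-2\epsilon .$$
If the output has $\kappa$ elements, Lemma 1 proves item 1.

Otherwise all passes are complete. The last threshold $h$ satisfies $(1-\alpha)h\le\alpha g/\kappa$ and $h\le(1-\alpha)g$, and the output satisfies $G(S)\le h+\epsilon'$. By (2),
$$(1-\alpha)\big(f(OPT)-f(S)\big)\le\alpha g+(1-\alpha)\epsilon.\tag{5}$$
Every singleton has value at most $f(S)+G(S)$, and also at most $f(OPT)$. Since $g\le\max_af(\{a\})+\epsilon'$, we obtain
$$g\le f(S)+h+2\epsilon'\le f(S)+(1-\alpha)\big(f(OPT)+\epsilon\big)+2\epsilon .$$
Substituting into (5) gives
$$f(S)\ge(1-\alpha)^2f(OPT)-(1+2\alpha-\alpha^2)\epsilon\ge\big(1-\alpha-\tfrac14\big)f(OPT)-2\epsilon .$$
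As $1/4<1/e$, item 1 follows. ∎

## C Technical Details

### C.1 Proof of Proposition 1

This is the mixture argument of Abbasi-Yadkori et al. Let $s=\sum\xi\,x_k$, summed over the samples taken so far. For fixed $u\in\mathbb R^d$, the sub-Gaussian assumption makes
$$\exp\big(u^Ts/R-u^T(A-\lambda I)u/2\big)$$
a nonnegative supermartingale with initial value $1$. The same is true of its average over $u\sim\mathcal N(0,I/\lambda)$, which equals
$$\det(A/\lambda)^{-1/2}\exp\big(\|s\|_{A^{-1}}^2/(2R^2)\big).$$
By Ville's maximal inequality, this stays below $1/\eta$ at all times with probability at least $1-\eta$. On that event, $\|s\|_{A^{-1}}\le C-\sqrt\lambda W$. Finally, $\hat w-w=A^{-1}(s-\lambda w)$ and $\|\lambda w\|_{A^{-1}}\le\sqrt\lambda W$, so Cauchy–Schwarz gives the claim. ∎

### C.2 The two corrections

Nothing in this subsection is used in the proofs above.

**The square in Theorem 2.** Take $n=d=2$ and $\kappa=1$, with $F_a(S)=\mathbf 1[a\in S]$, $w=0$ and zero noise. Set $R=W=L=\epsilon=1$, $\delta=e^{-5}$ and $\lambda=10$, which meets the assumption of item 2.

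Then $\hat w=0$ and $C^2\ge40$ at all times, so
$$B^2=C^2\Big(\frac1{T_1+10}+\frac1{T_2+10}\Big)\ge\frac{160}{T_1+T_2+20}.$$
Thus LG takes at least $140$ samples. With $\rho=\|z\|_1=2$, however, we would have $H_1^{(1)}=H_2^{(1)}=1$ and $M^{(1)}=19.48<e^3$. The bound of item 2 would then be less than $2\,(4(10+6)+1)=130$.

The unsquared bound does hold when $\lambda\le\frac{R^2}{3W^2}\log\frac1\delta$. Since $y$ is a difference of two arms, $\|z\|_1\le2$. With the unsquared $H_k$, every sample therefore satisfies $T_k\le2H_kC^2$. The proof of Lemma 3 now gives $C^2\le(1+6^{-1/2})^2\,\Gamma/4\le\Gamma/2$, so the invariant is preserved as before.

**The proviso in Theorem 3.** Take $n=d=\kappa=1$, with $F_1(S)=|S|$, $w=W=20$ and zero noise. Set $\alpha=1/2$, $\epsilon=1$, $R=\delta=0.01$ and $\lambda=0.005$.

Initialization takes one sample, and the only threshold is $h=g=20$. At the first test, $A=2.005$, $\hat w\approx19.950$ and $\beta(y)\approx1.028$. Hence $\hat w-\beta(y)<19$ and $\hat w+\beta(y)<21$, so the only element is rejected. The output has value $0$, whereas $(1-e^{-1}-\alpha)f(OPT)-2\epsilon>0.6$.
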